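# An Unavoidable Boundary Effect for Distribution-free Lower Confidence Bounds in Regression with Non-negative Responses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Lower confidence bounds for a regression function at a point are studied when the response is non-negative and its distribution may vary freely with the covariate. Coverage is required whenever the regression function lies in a known smoothness class, and accuracy is measured at a fixed light-tailed distribution. With two derivatives and a scalar covariate of positive density, the best attainable accuracy is shown to be $n^{-2/5}$ in the interior but only $n^{-1/3}$ at an end point of the support, although the local linear smoother converges at the rate $n^{-2/5}$ in both places. The optimal rate is found in every dimension, on smooth boundaries, edges and corners, for every integer smoothness $s\geqslant2$ and under a known bound on the $p$th moment, $1\leqslant p\leqslant2$. The boundary effect is present exactly when $p<2$. A single bound, which is valid in finite samples and needs no bandwidth, is optimal up to a constant factor for every design. When no moment bound is known, the exact asymptotic constant is obtained for general convex classes under a Lindeberg type condition.

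*Key words:* boundary effect, confidence bound, heavy tails, local linear smoother, modulus of continuity, non-parametric regression

## 1. Introduction

The local linear smoother keeps its rate of convergence up to the boundary of the design (Fan & Gijbels, 1992; Ruppert & Wand, 1994), and it remains nearly minimax there (Cheng *et al.*, 1997). Chen & Qin (2002) asked whether confidence intervals inherit this property. They found that the interval based on the asymptotic variance does not, as its coverage error is of a larger order near the boundary. That defect can be repaired by empirical likelihood (Chen & Qin, 2000) or by Studentizing with an estimate of the finite sample variance (Calonico *et al.*, 2018, 2022). In the Gaussian model, optimal one-sided intervals also have the same order of accuracy at the boundary as in the interior; see Armstrong & Kolesár (2018). These results suggest that a boundary effect in coverage is always the fault of the method. They all rest on control of both tails of the errors.

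In this paper we show that the boundary can be harder for every confidence procedure while being no harder for estimation. We consider non-negative responses, such as costs, claims or incomes, for which a credible bound on the variance is often unavailable. If nothing is known about the right tail, the argument of Bahadur & Savage (1956) rules out consistent upper confidence bounds, but lower bounds remain possible. We require a lower bound to be valid whenever the regression function lies in a known smoothness class, and ask how close to the truth it can be when the data happen to have light tails.

For a scalar covariate with positive density and two bounded derivatives, the answer is $n^{-2/5}$ in the interior and $n^{-1/3}$ at an end point. In $d$ dimensions, at a point where $k$ faces of the support meet, it is $n^{-2/(4+d+k)}$, and further smoothness does not improve it. A known bound on a moment of order $p<2$ reduces the gap between boundary and interior without closing it. The impossibility persists if coverage is demanded only asymptotically and for each distribution separately.

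The reason is that the data give lower bounds for averages of the regression function with non-negative weights, and no useful upper bounds. In the interior, non-negative weights can cancel the slope. At the boundary the local linear smoother cancels it by giving negative weight to the more distant observations, and that is where rare large responses can go unseen. Chen & Qin (2002) chose a non-negative kernel for their variance estimator and accepted its first order boundary bias. Here the same price has to be paid for the centre of the bound, by any method.

Our approach follows the modulus of continuity theory of Donoho & Liu (1991) and Donoho (1994). It was developed for confidence intervals by Cai & Low (2004), Cai *et al.* (2013) and Armstrong & Kolesár (2018). The last of these gives the optimal one-sided bound for Gaussian errors with known variances, and is the closest predecessor of theorem 4 below. We show that distribution-free validity replaces the norm of a perturbation in that theory by the norm of its positive part.

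One-sided non-parametric inference is discussed by Donoho (1988). Bounds for a single non-negative or bounded mean are studied by Gaffke (2005), Waudby-Smith & Ramdas (2024) and Zhu & Duchi (2026). We borrow the product inequality used in that literature, which is related to the estimator of Catoni (2012), and the idea of Romano & Wolf (2000) of combining finite sample validity with asymptotic efficiency. A failure of intervals for a mean to adapt to tails appears in Ma *et al.* (2026). The saturation of positive smoothers at two derivatives is classical (Korovkin, 1960). We are not aware of an earlier result in which tail conditions separate the boundary from the interior.

Section 2 describes the model and the proposed bound. Section 3 gives the optimal accuracy in the interior and on the boundary. All proofs are in section 4.

## 2. Confidence bounds

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent and identically distributed, where $X_i\in R^d$ has distribution $\mu$ and

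$$Y_i=m(X_i)+\epsilon_i\geqslant0,\qquad E(\epsilon_i|X_i)=0. \tag{1}$$

Write $Q=Q(dy|u)$ for the conditional distribution of $Y$ given $X=u$, and $V(u)$ for its variance. As in Chen & Qin (2002), the distribution of the errors may depend on the covariate. Our impossibility results use this freedom.

Fix a point $x$, a nominal coverage $\alpha\in[1/2,1)$ and an exponent $p\in[1,2]$, and put $q=p/(p-1)\in[2,\infty]$. Let $\mathcal F$ be a known class of measurable functions having a countable subset that is dense for point-wise convergence. Until theorem 4 we assume that

(i) $\mathcal F$ is convex, $\mathcal F=-\mathcal F$, and $|g|\leqslant L$ for all $g\in\mathcal F$.

Let $\mathcal Q$ consist of all $Q$ on $[0,\infty)$ such that $m\in\mathcal F$ and $E(Y^p|X=u)\leqslant M$ for all $u$, where $M>0$ is known. For $p=1$ we take $M=L$. The moment condition is then vacuous, and we call this the *distribution-free* case.

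A statistic $T$ is a *valid* bound if, for every design and every $Q\in\mathcal Q$,

$$P_Q\{T\leqslant m(x)\,|\,X_1,\ldots,X_n\}\geqslant\alpha .$$

Its accuracy is measured by the *excess* $m(x)-T$. We call $Q$ *regular* if

(ii) $\inf_uV(u)>0$ and $\sup_uE(Y^3|X=u)<\infty$;

(iii) $m\in(1-c)\mathcal F$ for some $c\in(0,1)$, and $\sup_uE(Y^p|X=u)<M$.

Condition (ii) is a light tail condition, and (iii) says that $Q$ is not on the edge of $\mathcal Q$. Neither is needed for validity.

We write $\|\cdot\|_r$ for the unnormalized $\ell_r$ norm on $R^n$. For a function $g$, $\|g\|_r$ means the norm of $(g(X_1),\ldots,g(X_n))$, and $g_\pm=\max(\pm g,0)$. The maximal bias of a weight vector $a$ is

$$B(a)=\sup_{g\in\mathcal F}\Big\{\sum a_ig(X_i)-g(x)\Big\}.$$

Let $\delta=(1-\alpha)/2$. For non-negative weights $w\in[0,\infty)^n$ and signed weights $v\in R^n$, define

$$T(w,v)=\|w\|_2\Big\{\sum\log\Big(1+\frac{w_iY_i}{\|w\|_2}\Big)-\log\frac1\delta\Big\}+\sum v_iY_i-\Big(\frac{4M}\delta\Big)^{1/p}\|v\|_p-B(w+v), \tag{2}$$

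the first term being zero if $w=0$. Thus non-negative weights are charged in the $\ell_2$ norm, and signed weights in the larger $\ell_p$ norm. The proposed bound $\hat T$ is (2) at the minimizer of

$$R(w,v)=B(w+v)+\|w\|_2+\|v\|_p,\qquad w\geqslant0. \tag{3}$$

This is a convex problem. If it has several solutions we take the one of least Euclidean norm. The bound involves no bandwidth and no knowledge of $\mu$ or of its support.

## 3. Accuracy of the bounds

We begin with a result that holds for every design. Define

$$\Omega_n=\sup\{g(x):\ g\in\mathcal F,\ \|g_+\|_2\leqslant1,\ \|g\|_q\leqslant1\}. \tag{4}$$

For $p=2$ this is the usual modulus of continuity. For $p=1$ the negative part of $g$ is essentially free.

**Theorem 1**

*Assume* (i). *The following statements hold conditionally on the design.*

(a) *$\hat T$ is valid for every $n$. If $Q\in\mathcal Q$ and $\sup_uE(Y^2|X=u)\leqslant M_2$, then $E_Q|m(x)-\hat T|\leqslant C\Omega_n$, where $C$ depends only on $\alpha,p,M$ and $M_2$.*

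(b) *For every regular $Q$ and $\eta>0$ there is a constant $c>0$, free of $n$ and of the design, such that every valid $T$ satisfies $P_Q\{m(x)-T\geqslant c\,\Omega_n\}\geqslant\alpha-\eta$.*

Part (b) applies to each regular $Q$ separately, so no procedure can improve on the order $\Omega_n$ even at one such distribution.

To evaluate $\Omega_n$ we add two conditions, in which $s\geqslant2$ and $0\leqslant k\leqslant d$ are integers:

(iv) $\mathcal F$ is the class of $s$ times continuously differentiable functions on $R^d$ whose partial derivatives of orders $0,\ldots,s$ are bounded in absolute value by $L$;

(v) there is a $C^\infty$ diffeomorphism $\psi$ from a neighbourhood of $0$ onto a neighbourhood of $x$, with $\psi(0)=x$, such that in these coordinates $\mu$ has a bounded density which is bounded away from zero on $[0,\infty)^k\times R^{d-k}$ and vanishes elsewhere.

An interior point has $k=0$, a point on a smooth boundary has $k=1$, and edges and corners have $k\geqslant2$. Put

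$$r_n=n^{-\kappa},\qquad \kappa=\frac{s\{2p+(d+k)(p-1)\}}{(4+d+k)\{sp+d(p-1)\}}. \tag{5}$$

**Theorem 2**

*Assume* (iv) *and* (v).

(a) *$\Omega_n=O_p(r_n)$. Hence $m(x)-\hat T=O_p(r_n)$ for every $Q\in\mathcal Q$ with bounded conditional second moment.*

(b) *Let $T_n$ be any statistics, possibly depending on $\mu$, whose unconditional coverage satisfies $\liminf_n\inf_{Q\in\mathcal Q}P_Q\{T_n\leqslant m(x)\}\geqslant\alpha$. Then for every regular $Q$ and $\eta>0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}P_Q\{m(x)-T_n\geqslant cr_n\}\geqslant\alpha-\eta .$$

At a regular $Q$, the local polynomial smoother of degree $s-1$ estimates $m(x)$ at the rate $n^{-s/(2s+d)}$ whatever the value of $k$. Formula (5) agrees with this when $p=2$. For every $p<2$, however, $\kappa$ is strictly decreasing in $k$. In the setting of the local linear smoother, $d=1$ and $s=2$, it gives

$$\kappa=\frac25\ \text{ in the interior},\qquad \kappa=\frac{2(2p-1)}{3(3p-1)}\ \text{ at an end point}.$$

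So ignorance of the tail costs nothing in rate in the interior, while at an end point the exponent falls from $2/5$ to $1/3$ as $p$ falls from 2 to 1.

In the distribution-free case $\kappa=2/(4+d+k)$ for all $s\geqslant2$. Each face of the support through $x$ then acts as one more covariate, and neither higher order kernels nor bias correction can improve the rate.

The passage from the boundary to the interior is described by the next result.

**Corollary 1**

*Assume* (iv) *with $d=1$, $s=2$ and $p=1$. Let $\mu$ be supported on $[0,1]$, with a density bounded away from zero and infinity. For $x=x_n\in[0,1/2]$, let $\ell_n$ be the median of $n^{-1/3}$, $x_n$ and $n^{-1/5}$. Then $(n\ell_n)^{1/2}\Omega_n$ lies between two positive constants with probability tending to one.*

The rate therefore deteriorates exactly when $x_n=o(n^{-1/5})$, and reaches $n^{-1/3}$ when $x_n=O(n^{-1/3})$.

Theorem 2 asks for coverage uniformly over $\mathcal Q$, whereas much of the literature considers one distribution at a time. That weaker requirement does not remove the effect. Call a regular $Q$ *smooth* if $Y$ is bounded, has a conditional Lebesgue density, and has conditional moments of all orders that are infinitely differentiable in $u$.

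**Theorem 3**

*Assume* (iv) *and* (v). *Let $T_n$ be any statistics such that $\{m(x)-T_n\}_+=o_p(r_n)$ under every smooth $Q$. Then there is a single $Q^*\in\mathcal Q$, not depending on $n$, with regression function $m^*$, such that*

$$\liminf_{n\to\infty}P_{Q^*}\{T_n\leqslant m^*(x)\}=0 .$$

*If $p=1$, then $m^*$ can be taken to be infinitely differentiable.*

For example, let $d=p=1$, let $x$ be an end point, and take a bandwidth with $n^{1/3}h\to\infty$ and $h=O(n^{-1/5})$. Theorem 3 applies to every lower limit that lies within $O_p\{(nh)^{-1/2}\}$ of the local linear smoother under smooth distributions. No choice of Studentization, bootstrap or trimming can give such a limit correct asymptotic coverage for all $Q\in\mathcal Q$. In the interior, $\hat T$ attains the rate $n^{-2/5}$ and is valid for every $n$. There is no conflict with known Edgeworth expansions, whose moment conditions exclude $Q^*$.

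We turn to exact constants in the distribution-free case. Drop (i), let $\mathcal F$ be any convex class of non-negative functions, and let $\mathcal Q$ consist of all $Q$ on $[0,\infty)$ with $m\in\mathcal F$. For a given $Q\in\mathcal Q$ define

$$N(g)=\Big\{\sum\frac{g_+^2(X_i)}{V(X_i)}\Big\}^{1/2},\qquad \omega_n(b)=\sup\{g(x):\ m-g\in\mathcal F,\ N(g)\leqslant b\}. \tag{6}$$

Fix $\beta\in(1-\alpha,1)$ and put $b=\Phi^{-1}(\alpha)+\Phi^{-1}(\beta)>0$, where $\Phi$ is the standard normal distribution function. Let $e_n(\beta)$ be the infimum, over all valid bounds, of the $\beta$-quantile of the excess under $Q$, given the design.

**Theorem 4**

*Let $Q\in\mathcal Q$ satisfy* (ii), *and consider any sequence of designs. Suppose that $\omega_n(b)$ is positive and finite, and is attained at a function $g_n$ with $\max_ig_{n+}(X_i)\to0$. Then*

$$e_n(\beta)=\omega_n(b)\{1+o(1)\}.$$

*This value is attained by a valid bound based on a truncated linear smoother with non-negative weights proportional to $g_{n+}(X_i)/V(X_i)$.*

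For Gaussian errors with known variances, Armstrong & Kolesár (2018) obtained the corresponding formula with $g$ in place of $g_+$. The bound in theorem 4 is tuned to $Q$ and $\beta$, although it is valid throughout $\mathcal Q$. Its finite sample corrections vanish slowly, so it serves as a benchmark rather than a practical proposal.

**Corollary 2**

*Let $\mu$ have a continuous positive density $f$ on its support $[0,1]$. Let $\mathcal F$ consist of the non-negative functions on $[0,1]$ whose derivative is bounded in absolute value by $L_1$ and is Lipschitz with constant $L_2$. Suppose that $Q$ satisfies* (ii), *that $V$ and $m''$ are continuous, and that $|m'|<L_1$ and $|m''|<L_2$ on $[0,1]$. Then, for fixed $x$,*

$$e_n(\beta)=\{1+o_p(1)\}\times\begin{cases}\Big\{\dfrac{L_2-m''(x)}2\Big\}^{1/5}\Big\{\dfrac{15\,b^2V(x)}{16\,nf(x)}\Big\}^{2/5},&0<x<1,\\[3mm]\Big[\dfrac{3\,b^2V(0)\{L_1-m'(0)\}}{nf(0)}\Big]^{1/3},&x=0.\end{cases}$$

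To first order, the supremum in (6) is attained by a function whose positive part is the Epanechnikov kernel in the interior. At the end point it is the triangular kernel, with no local linear correction. The slope bound $L_1$, which plays no part in the bias of the local linear smoother, determines the constant at the end point.

## 4. Proofs

Throughout, $c$ and $C$ denote positive constants, free of $n$, whose values may change. The impossibility results rest on the following lemma. It lowers a conditional mean by tilting, and raises it by a rare jump.

**Lemma 1**

*Let $Q$ satisfy* (ii). *There is a constant $C_Q$ with the following property. Let $g_1,\pi$ and $t$ be measurable functions with $|g_1|\leqslant1/C_Q$, $0\leqslant\pi\leqslant1$ and $t\geqslant0$. Then there is a conditional distribution $Q'$ on $[0,\infty)$, with regression function $m-g_1+\pi t$ and variance at least $V/2$, such that*

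$$\int(1+y^p)\,|Q'-Q|(dy|u)\leqslant C_Q\{|g_1(u)|+\pi(u)+\pi(u)t^p(u)\}. \tag{7}$$

*Given the design, the total variation distance between the laws of the sample under $Q$ and $Q'$ is at most*

$$C_Q\|g_1\|_2+\sum\pi(X_i). \tag{8}$$

*Proof of lemma 1.* All moments here are conditional on $X=u$. Let $Y^\tau=\min(Y,\tau)$. Then

$$V-\operatorname{cov}(Y,Y^\tau)=\operatorname{cov}\{Y,(Y-\tau)_+\}\leqslant E(Y^3)/\tau. \tag{9}$$

By (ii) we can fix $\tau$ so that $\operatorname{cov}(Y,Y^\tau)\geqslant V/2$ for all $u$. The function

$$\varphi(u,y)=\frac{\min(y,\tau)-EY^\tau}{\operatorname{cov}(Y,Y^\tau)}$$

is bounded by $2\tau/\inf V$, and satisfies $E\varphi=0$ and $E(Y\varphi)=1$. Take $C_Q\geqslant2\sup|\varphi|$. Then $Q''(dy|u)=\{1-g_1(u)\varphi(u,y)\}Q(dy|u)$ is a probability distribution with mean $m-g_1$. Its density with respect to $Q$ lies in $[1/2,3/2]$, so its variance is at least $V/2$.

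Let $Q'$ be the law obtained by drawing from $Q''$ and then, independently, adding $t(u)$ with probability $\pi(u)$. This gives the stated mean and does not decrease the variance. Bound (7) follows from the boundedness of $\varphi$ and of $EY^p$, together with $(y+t)^p\leqslant2y^p+2t^p$.

The Kullback–Leibler divergence of $Q''(\cdot|u)$ from $Q(\cdot|u)$ is at most $g_1^2(u)\sup\varphi^2$. Pinsker's inequality gives the first term of (8). The second term bounds the probability that any jump occurs. ∎

*Proof of theorem 1.* We first show that (2) is valid for all weights that depend only on the design. If $w\neq0$, independence gives

$$E\prod\Big(1+\frac{w_iY_i}{\|w\|_2}\Big)=\prod\Big\{1+\frac{w_im(X_i)}{\|w\|_2}\Big\}\leqslant\exp\Big\{\frac{\sum w_im(X_i)}{\|w\|_2}\Big\}.$$

The product is positive. By Markov's inequality, the first term of (2) therefore exceeds $\sum w_im(X_i)$ with probability at most $\delta$.

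As $Y_i\geqslant0$, we have $|\epsilon_i|^p\leqslant Y_i^p+m^p(X_i)$, and so $E|\epsilon_i|^p\leqslant2M$. For independent centred variables and $1\leqslant p\leqslant2$, von Bahr & Esseen (1965) showed that $E|\sum\xi_i|^p\leqslant2\sum E|\xi_i|^p$. Hence

$$P\Big\{\sum v_i\epsilon_i>(4M/\delta)^{1/p}\|v\|_p\Big\}\leqslant\delta .$$

Outside these two events, $T(w,v)\leqslant\sum(w_i+v_i)m(X_i)-B(w+v)\leqslant m(x)$. This proves validity.

For the excess we use three facts. By symmetry of $\mathcal F$,

$$\Big|\sum(w_i+v_i)m(X_i)-m(x)\Big|\leqslant B(w+v).$$

Since $\|v\|_2\leqslant\|v\|_p$, we have $E|\sum(w_i+v_i)\epsilon_i|\leqslant M_2^{1/2}(\|w\|_2+\|v\|_p)$. Finally, $0\leqslant y-\log(1+y)\leqslant y^2/2$ for $y\geqslant0$, so linearizing the logarithms in (2) causes an error of mean at most $M_2\|w\|_2/2$. Together these give

$$E|m(x)-T(w,v)|\leqslant CR(w,v).$$

Part (a) will follow once we show that $\min R=\Omega_n$. Let $\Gamma$ be the closure of $\{(g(x),g(X_1),\ldots,g(X_n)):g\in\mathcal F\}$. It is compact, convex and symmetric. Writing its points as $(\gamma_0,\gamma)$, we have

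$$R(w,v)=\max_\Gamma\{\gamma_0-\langle w+v,\gamma\rangle+\|w\|_2+\|v\|_p\}.$$

The expression in braces is continuous, affine on the compact convex set $\Gamma$, and convex in $(w,v)$. By the minimax theorem (Sion, 1958), the maximum may be interchanged with the infimum over $(w,v)$. For fixed $(\gamma_0,\gamma)$, that infimum is $\gamma_0$ if $\|\gamma_+\|_2\leqslant1$ and $\|\gamma\|_q\leqslant1$, and is $-\infty$ otherwise. Passing to the closure does not alter (4), because a function that satisfies the constraints up to a factor $1+\eta$ can be divided by $1+\eta$ without leaving $\mathcal F$. Thus $\min R=\Omega_n$.

For (b), take $g$ feasible in (4) with $g(x)\geqslant\Omega_n/2$. For a small constant $a>0$, apply lemma 1 with

$$g_1=ag_+,\qquad\pi=a(g_-^q+n^{-1}),\qquad t=ag_-/\pi,$$

where $g_-^q$ is read as zero if $p=1$. The regression function of $Q'$ is $m-ag$. If $p>1$, then $q(p-1)=p$ gives $\pi t^p\leqslant a$. If $p=1$, then $\pi t\leqslant aL$. Hence the right side of (7) is at most $Ca$, and (iii) shows that $Q'\in\mathcal Q$ when $a$ is small. The distance (8) is at most $(C_Q+2)a$. Validity under $Q'$ now yields

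$$P_Q\{T\leqslant m(x)-ag(x)\}\geqslant\alpha-(C_Q+2)a .$$

Choose $a$ so that, in addition, $(C_Q+2)a\leqslant\eta$, and put $c=a/2$. ∎

*Proof of theorem 2.* After a dilation of the coordinates we may assume that $\psi$ is defined on a neighbourhood of $[-1,1]^d$. Put

$$\nu=\frac{d+k}2,\qquad H=n^{-1/(qs+d)},\qquad\rho=(nH^{2s+d})^{-1/(2+\nu)},$$

with $H=1$ if $p=1$. As $q\geqslant2$, we have $\rho\leqslant1$. Direct calculation gives

$$r_n=H^s\rho,\qquad nH^d\rho^\nu=r_n^{-2}. \tag{10}$$

For (a), let $g$ be feasible in (4), and set $G(z)=H^{-s}g\{\psi(Hz)\}$ for $z\in[-1,1]^d$. By (iv), the derivatives of $G$ of order $s$ are bounded by $C$. We claim that the same holds for all lower orders, on an event that does not depend on $g$ and has probability tending to one. This is immediate if $p=1$.

Suppose that $p>1$, and let $Z_1,\ldots,Z_J$ be those points $\psi^{-1}(X_i)/H$ that fall in $[-1,1]^d$. Since $nH^d\to\infty$, condition (v) and the law of large numbers show that, with probability tending to one, $J\geqslant cnH^d$ and the empirical Gram matrix of the monomials of degree less than $s$ has smallest eigenvalue at least $c$. From $\|g\|_q\leqslant1$ and $nH^{qs+d}=1$ we obtain

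$$\Big\{J^{-1}\sum G^2(Z_j)\Big\}^{1/2}\leqslant\Big\{J^{-1}\sum|G(Z_j)|^q\Big\}^{1/q}\leqslant H^{-s}J^{-1/q}\leqslant C .$$

The Taylor polynomial of $G$ at $0$ of degree $s-1$ differs from $G$ by at most $C$. It therefore has bounded empirical mean square, and hence bounded coefficients. This proves the claim.

Now split the box $[0,\rho]^k\times[-\rho^{1/2},\rho^{1/2}]^{d-k}$ into $2^{d-k}$ smaller boxes according to the signs of the last $d-k$ coordinates. Each has volume $\rho^\nu$. By (v) and (10), with probability tending to one the image of each under $z\mapsto\psi(Hz)$ contains at least $cr_n^{-2}$ design points.

On one of these boxes $z_j\,\partial_jG(0)\geqslant0$ for all $j>k$. There Taylor's formula gives $G(z)\geqslant G(0)-C\rho$. Consequently

$$1\geqslant\|g_+\|_2^2\geqslant cr_n^{-2}\{g(x)-Cr_n\}_+^2 .$$

So $\Omega_n\leqslant Cr_n$ with probability tending to one, and (a) follows from theorem 1.

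For (b), let $D(z)=\sum_{j\leqslant k}z_j+\sum_{j>k}z_j^2$. Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, compact support in $(-1,1)^d$ and $\chi(0)=1$. Define

$$g_n\{\psi(Hz)\}=c_0H^s\chi(z)\{\rho-D(z)\},\qquad z\in[-1,1]^d, \tag{11}$$

and put $g_n=0$ elsewhere. For a small constant $c_0>0$ we have $g_n\in\mathcal F$ for all $n$, and $g_n(x)=c_0r_n$.

Let $\xi$ be a $C^\infty$ function with values in $[0,1]$, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. In the same coordinates put

$$g_{n1}=g_n\,\xi(D/\rho),\qquad g_{n2}=g_{n1}-g_n .$$

Both functions are infinitely differentiable and bounded by $CH^s$. Also $g_{n2}\geqslant0$, because $g_n\leqslant0$ wherever $D\geqslant\rho$.

On $[0,\infty)^k\times R^{d-k}$ we have $D\geqslant0$. There $|g_{n1}|\leqslant c_0r_n$, and $g_{n1}$ vanishes outside the set $\{D\leqslant2\rho\}$, which has volume at most $C\rho^\nu$. By (v) and (10),

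$$n\int g_{n1}^2\,d\mu\leqslant C,\qquad\int g_{n2}\,d\mu\leqslant CH^{s+d}.$$

Let $Q$ satisfy (ii). Apply lemma 1 with

$$g_1=ag_{n1},\qquad t=nH^{s+d},\qquad\pi=ag_{n2}/t,$$

and call the result $Q^{n,a}$. Its regression function is $m-ag_n$. We have $\pi\leqslant Ca/(nH^d)\leqslant Ca$ and $n\int\pi\,d\mu\leqslant Ca$. Moreover $t^{p-1}=H^{-s}$, so that $\pi t^p\leqslant Ca$.

Write $\mathrm{TV}_n$ for the total variation distance between the unconditional laws of samples of size $n$. Averaging (8) over the design, we find a constant $K_Q$ such that, for all $n$ and all $0<a\leqslant1/K_Q$, the distribution $Q^{n,a}$ is well defined and

$$\sup_u\int(1+y^p)\,|Q^{n,a}-Q|(dy|u)\leqslant K_Qa,\qquad \mathrm{TV}_n(Q^{n,a},Q)\leqslant K_Qa. \tag{12}$$

If $Q$ is regular and $a$ is small, then $Q^{n,a}\in\mathcal Q$ for all $n$. The coverage assumption, applied to $Q^{n,a}$, gives

$$\liminf_nP_Q\{T_n\leqslant m(x)-ac_0r_n\}\geqslant\alpha-K_Qa,$$

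which proves (b). ∎

*Proof of corollary 1.* Write $\ell=\ell_n$ and $r=(n\ell)^{-1/2}$, so that $\ell^2\leqslant r\leqslant\ell$. Let $g$ be feasible in (4). If $x\geqslant\ell$, then $g\geqslant g(x)-L\ell^2$ on one of $[x-\ell,x]$ and $[x,x+\ell]$. If $x<\ell$, then $\ell=n^{-1/3}=r$, and $g\geqslant g(x)-Lr$ on $[x,x+\ell]$. With probability tending to one, each relevant interval contains at least $cn\ell=cr^{-2}$ design points. Hence $g(x)\leqslant Cr$.

Conversely, put $g(u)=c\{r-(r/\ell)(u-x)-(u-x)^2\}$ on $[0,1]$, and extend it to $R$ by a fixed smooth cut-off. For small $c$ we have $g\in\mathcal F$ and $|g|\leqslant1$. Either $x\leqslant\ell$, or else $\ell=n^{-1/5}$ and $r=\ell^2$. In both cases the restriction of $g_+$ to $[0,1]$ vanishes outside $[x-2\ell,x+2\ell]$ and is at most $3cr$. For small $c$ it follows that $\|g_+\|_2\leqslant1$ with probability tending to one, and then $\Omega_n\geqslant cr$. ∎

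*Proof of theorem 3.* We superpose the perturbations (11) by a gliding hump argument. Under $Q_1$ let $Y$ be uniform on $[0,y_0]$ and independent of $X$, with $y_0$ so small that $m_1\in\frac12\mathcal F$ and $EY^p\leqslant M/2$. Then $Q_1$ is smooth.

Suppose that a smooth $Q_j$, with regression function $m_j$, has been constructed. Choose $a_j>0$ such that

$$a_j\leqslant2^{-j-2},\qquad K_{Q_j}a_j\leqslant2^{-j-2}\min(1,M). \tag{13}$$

By hypothesis there is $n_j>n_{j-1}$, where $n_0=0$, for which

$$P_{Q_j}\{T_{n_j}\leqslant m_j(x)-a_jc_0r_{n_j}\}\leqslant2^{-j}. \tag{14}$$

Put $Q_{j+1}=Q_j^{n_j,a_j}$. Here lemma 1 is used with $\tau$ larger than the bound on $Y$ under $Q_j$, so that $\varphi=(y-m_j)/V_j$ on the support of $Y$.

We check that $Q_{j+1}$ is smooth. The jump size is constant, and $g_1$ and $\pi$ are infinitely differentiable. Thus $Y$ is again bounded, has a conditional density, and has infinitely differentiable conditional moments. Its variance is at least $V_j/2$. By (12) and (13), $m_{j+1}\in\frac34\mathcal F$ and the conditional $p$th moment is at most $3M/4$. So the construction continues.

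By (12) and (13), $Q_j(\cdot|u)$ is a Cauchy sequence in the variation norm with weight $1+y^p$, uniformly in $u$. Let $Q^*$ be its limit. The conditional means and $p$th moments converge, so

$$m^*=m_1-\sum_ja_jg_{n_j}$$

and $E_{Q^*}(Y^p|X=u)\leqslant M$. The series converges uniformly together with its derivatives up to order $s$. Hence $m^*\in\mathcal F$ and $Q^*\in\mathcal Q$.

Each $g_n(x)$ is positive, so $m^*(x)\leqslant m_j(x)-a_jc_0r_{n_j}$. Since $\mathrm{TV}_n$ is non-decreasing in $n$,

$$\mathrm{TV}_{n_j}(Q_j,Q^*)\leqslant\sum_{l\geqslant j}\mathrm{TV}_{n_l}(Q_l,Q_{l+1})\leqslant2^{-j}.$$

With (14) this gives $P_{Q^*}\{T_{n_j}\leqslant m^*(x)\}\leqslant2^{1-j}\to0$.

If $p=1$, then $H=1$ and every derivative of (11) is bounded uniformly in $n$. We may then also require that the derivatives of $a_jg_n$ up to order $j$ be bounded by $2^{-j}$ for all $n$. This makes $m^*$ infinitely differentiable. ∎

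*Proof of theorem 4.* Write $\omega=\omega_n(b)$, $g_i=g_{n+}(X_i)$ and $V_i=V(X_i)$.

We first bound $e_n(\beta)$ from below. Fix $\theta\in(0,1)$. By convexity, $m-\theta g_n\in\mathcal F$. At the design points use the construction in lemma 1, with the tilting function $\theta g_{n+}$ and with

$$\pi=n^{-2},\qquad t=n^2\theta g_{n-},\qquad\tau=(\max_ig_i+n^{-1})^{-1/2}.$$

At all other points use the point mass at $m-\theta g_n\geqslant0$. Since $\max_ig_i\sup|\varphi|\to0$, this defines a member $Q'$ of $\mathcal Q$ for large $n$. The laws of the sample under $Q'$ and under the tilted distribution $Q''$ differ by at most $1/n$ in total variation.

The log likelihood ratio of $Q''$ to $Q$ is $\sum\log\{1-\theta g_i\varphi(X_i,Y_i)\}$. Under $Q$ the variables $g_i\varphi(X_i,Y_i)$ are independent and centred, and they tend to zero uniformly. We have

$$1/V\leqslant\operatorname{var}\varphi\leqslant V/\operatorname{cov}^2(Y,Y^\tau),$$

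so by (9) their variances sum to $N^2(g_n)+o(1)$. Along any subsequence on which $N(g_n)\to b'\leqslant b$, the log likelihood ratio is therefore asymptotically normal with mean $-\theta^2b'^2/2$ and variance $\theta^2b'^2$.

For any sequence of valid bounds $T_n$, the event $\{T_n>m(x)-\theta\omega\}$ has probability at most $1-\alpha+1/n$ under $Q''$. The Neyman–Pearson lemma and Le Cam's third lemma give

$$\limsup_nP_Q\{m(x)-T_n<\theta\omega\}\leqslant\Phi\{\theta b-\Phi^{-1}(\alpha)\}<\beta .$$

Hence $e_n(\beta)\geqslant\theta\omega$ for large $n$.

We next construct the weights. Problem (6) is convex, its value is finite, and $g=0$ is strictly feasible. By the Lagrange multiplier theorem (Luenberger, 1969, sect. 8.3) there is $\lambda\geqslant0$ such that $g_n$ maximizes $g(x)-\lambda\{N(g)-b\}$ over $m-\mathcal F$, with maximum $\omega$, and $\lambda\{N(g_n)-b\}=0$. Taking $g=0$ shows that $\lambda b\leqslant\omega$.

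If $\lambda=0$, the constant $m(x)-\omega$ is the infimum of the values at $x$ of the members of $\mathcal F$. It is then a valid bound, with zero weights and excess $\omega$. So assume that $\lambda>0$, and put

$$a_i=g_i/(bV_i),\qquad w_i=\lambda a_i .$$

Then $N(g_n)=b$, $\sum a_i^2V_i=1$ and $\max a_i\to0$. As a function on $R^n$, $N$ is differentiable at $g_n$ with gradient $a$. Differentiating along segments that start from $g_n$, we find that $g_n$ also maximizes $g(x)-\sum w_ig(X_i)$ over $m-\mathcal F$. As $\sum w_ig_n(X_i)=\lambda b$, this says that

$$B(w)=\sum w_im(X_i)-m(x)+\omega-\lambda b. \tag{15}$$

It remains to find an efficient valid bound for $\sum a_iEY_i$. Put

$$\zeta=(\max a_i)^{1/4},\qquad W_i=\min(a_iY_i,\zeta),\qquad S^2=\sum[W_i-\min\{a_im(X_i),\zeta\}]^2,$$

where $m$ is the regression function of the fixed distribution $Q$. Let $z_n=\Phi^{-1}(\alpha+\zeta+\zeta^{1/4})$, and define

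$$\Lambda=\sum W_i-z_n(S+\zeta^{1/2})-\zeta^{1/2},\qquad T^*=\lambda\Lambda-B(w).$$

If $\alpha+\zeta+\zeta^{1/4}\geqslant1$, take $\Lambda=0$ instead, which is trivially valid.

Consider an arbitrary member of $\mathcal Q$. Under it, put $\sigma^2=\sum\operatorname{var}W_i$ and $A^2=ES^2\geqslant\sigma^2$. Since $\operatorname{var}(S^2)\leqslant\zeta^2A^2$, Chebyshev's inequality gives

$$P(S+\zeta^{1/2}<\sigma)\leqslant P(A^2-S^2>\zeta^{1/2}A)\leqslant\zeta .$$

We also have

$$P\Big\{\sum(W_i-EW_i)>z_n\sigma+\zeta^{1/2}\Big\}\leqslant1-\Phi(z_n)+\zeta^{1/4}. \tag{16}$$

If $\sigma<\zeta^{3/4}$, (16) follows from Chebyshev's inequality and $z_n\geqslant0$. Otherwise it follows from the Berry–Esseen inequality for independent summands, which holds with constant one (van Beek, 1972), because

$$\sigma^{-3}\sum E|W_i-EW_i|^3\leqslant\zeta/\sigma\leqslant\zeta^{1/4}.$$

Thus $\Lambda\leqslant\sum EW_i\leqslant\sum a_iEY_i$ with probability at least $\alpha$. By the definition of $B$, the bound $T^*$ is valid.

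Under $Q$, the probability that any response is truncated is at most $\zeta^{-3}\sum a_i^3EY_i^3\leqslant C\zeta\to0$. By (ii), $\sum a_i^2\epsilon_i^2\to1$ in probability, and $U_n=\sum a_i\epsilon_i$ is asymptotically standard normal. Hence $\Lambda=\sum a_iY_i-\Phi^{-1}(\alpha)+o_p(1)$, and (15) gives

$$m(x)-T^*=\omega-\lambda\{\Phi^{-1}(\beta)+U_n+o_p(1)\}.$$

The $\beta$-quantile of this excess is $\omega+o(\lambda)$. As $\lambda\leqslant\omega/b$, the proof is complete. ∎

*Proof of corollary 2.* The feasible functions in (6) with $g(x)\geqslant0$ are uniformly bounded and have uniformly bounded, uniformly Lipschitz derivatives. The supremum is therefore attained, by the Arzelà–Ascoli theorem. If a feasible $g$ exceeded a fixed $\eta>0$ somewhere, it would exceed $\eta/2$ on an interval of fixed length. With probability tending to one, every such interval contains at least $cn$ design points, which contradicts $N(g)\leqslant b$. Thus $\max_ig_{n+}(X_i)\to0$ in probability. By theorem 4, applied along subsequences, it suffices to evaluate $\omega_n(b)$.

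At $x=0$ put $j=1$, $A=L_1-m'(0)$ and $I=\int_0^1(1-u)^2du=1/3$. In the interior put $j=2$, $A=\{L_2-m''(x)\}/2$ and $I=\int_{-1}^1(1-u^2)^2du=16/15$. The asserted value is the solution $\Delta_n$ of

$$nf(x)\,I\,\Delta_n^2(\Delta_n/A)^{1/j}=b^2V(x).$$

Define $\bar m$ by $\bar m(x)=m(x)$ and by its derivative, as follows. If $x=0$, take $\bar m'=L_1$. Otherwise take $\bar m'(u)=m'(x)+L_2(u-x)$, truncated to $[-L_1,L_1]$. The difference $\bar m-m$ is non-decreasing as $u$ moves away from $x$, and is asymptotic to $A|u-x|^j$ as $u\to x$.

For $\theta>0$ let $g^\theta=\theta\Delta_n-(\bar m-m)$. Condition (ii) implies $\inf m>0$, since $V^2\leqslant mE(Y^3|X=u)$. Hence $m-g^\theta=\bar m-\theta\Delta_n\in\mathcal F$ for large $n$. By the law of large numbers,

$$N^2(g^\theta)\to\theta^{2+1/j}b^2\quad\text{in probability}. \tag{17}$$

For $\theta<1$ it follows that $\omega_n(b)\geqslant\theta\Delta_n$ with probability tending to one.

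Now let $\theta>1$, and suppose that $m-g\in\mathcal F$ and $g(x)\geqslant\theta\Delta_n$. If $x=0$, the slope bound gives $g\geqslant g^\theta$, so $N(g)\geqslant N(g^\theta)$. In the interior, the curvature bound gives

$$g(u)\geqslant g^\theta(u)+g'(x)(u-x)$$

on a fixed neighbourhood of $x$. Take the weights $k_i=g^\theta_+(X_i)$, and multiply those with $X_i>x$ by the common factor that makes $\sum k_i(X_i-x)=0$. This factor is $1+o_p(1)$ and does not depend on $g$. Then

$$\sum k_ig_+(X_i)\geqslant\sum k_ig^\theta_+(X_i).$$

The Cauchy–Schwarz inequality and the continuity of $V$ give $N(g)\geqslant\{1+o_p(1)\}N(g^\theta)$, uniformly in $g$.

In both cases (17) shows that, with probability tending to one, no such $g$ is feasible. Therefore $\omega_n(b)/\Delta_n\to1$ in probability. ∎
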